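# The Maximum Number of Regular Solutions of Tensor Complementarity Problems with $P$ Tensors

Claude

*Autonomous unpublished manuscript*

**Abstract.** A linear complementarity problem with a $P$-matrix has exactly one solution. Bai, Huang and Wang showed that a tensor complementarity problem with a $P$ tensor can have two, and that its solution set is nonempty and compact. In this paper, we determine how far uniqueness can fail. For a $P$ tensor of even order $m$ and dimension $n$, the number of regular solutions is at most
$$N(m,n):=\frac{m^n-1}{m-1}-2^n+2 .$$
This number bounds all solutions for almost every constant vector, and for every constant vector if the principal sub-tensors have nonzero determinants. Since $N(2,n)=1$, the uniqueness theorem for $P$-matrices is a special case. For every even $m\ge4$ and every $n$, we construct a positive definite tensor, not necessarily symmetric, that attains the bound, and we show that every smaller positive odd number also occurs. For fixed even $m\ge 4$, symmetric positive definite tensors attain the bound up to a relative error that is exponentially small in $n$.

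**Key words:** Tensor complementarity problem; Global uniqueness and solvability; $P$ tensor; Positive definite tensor; Number of solutions

**Mathematics Subject Classifications:** 90C33; 15A69; 14P10

## 1 Introduction

By the theorem of Samelson, Thrall and Wesler [2], a linear complementarity problem is uniquely solvable for all constant vectors exactly when its matrix is a $P$-matrix. Song and Qi [3] asked whether $P$ tensors play the same role for the tensor complementarity problem (TCP for short). Bai, Huang and Wang [1] answered negatively with a $P$ tensor of order four and dimension two whose TCP has two solutions. They proved that the solution set is always nonempty and compact for $P$ tensors, and they recovered uniqueness on the smaller class of strong $P$ tensors. This leaves a quantitative question: *how many solutions does the $P$ property allow?*

Finiteness of the solution set is studied in [8], and several bounds are known for general data of order $m$ and dimension $n$. Hieu [6] bounded the number of connected components by $d(2d-1)^{5n}$, where $d=\max\{2,m-1\}$. Hieu, Iusem, Schmölling and Takeda [7], motivated by open problems of Huang and Qi, obtained the bound $m^n$ for generic polynomial complementarity problems of degree $m-1$. They attained it with a nonhomogeneous map. Applying Bézout's theorem support by support, as is done for related problems in [9, 10], gives $1+(m^n-1)/(m-1)$ for generic tensors of even order. None of these bounds uses the $P$ property. For matrices, the last two both give $2^n$ rather than $1$.

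We show that the $P$ property lowers the last bound by $2^n-1$, and that no further reduction is possible. The resulting maximum $N(m,n)$ equals $1$ for matrices. For $m=4$ and $n=2,3,4,5$, it equals $3,15,71,311$. The upper bound comes from applying the existence theorem in all $2^n$ orthants at once. This extends an observation of Stickney and Watson [11], that the complementary bases of a nondegenerate $P$-matrix problem realize each sign pattern once. The main work is the construction that attains the bound. We also determine all numbers of solutions that occur when every solution is regular, and we show that symmetry makes no difference asymptotically.

In Sect. 2, we fix the notation and state the question precisely. In Sect. 3, we prove the upper bound and its sharpness. Symmetric tensors are treated in Sect. 4, and Sect. 5 contains the conclusions.

## 2 Preliminaries

Let $T_{m,n}$ be the space of real tensors of order $m$ and dimension $n$, and let $[n]:=\{1,\dots,n\}$. For $\mathcal A=(a_{i_1\cdots i_m})\in T_{m,n}$, put
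$$(\mathcal Ax^{m-1})_i:=\sum_{i_2,\dots,i_m}a_{ii_2\cdots i_m}x_{i_2}\cdots x_{i_m},\qquad \mathcal Ax^m:=x^T(\mathcal Ax^{m-1}).$$
Every homogeneous polynomial map $\mathbb R^n\to\mathbb R^n$ of degree $m-1$ has the form $\mathcal Ax^{m-1}$. The problem TCP$(q,\mathcal A)$ asks for $x$ with
$$x\ge0,\qquad w:=\mathcal Ax^{m-1}+q\ge0,\qquad x^Tw=0 .$$
Its solution set is denoted by SOL$(q,\mathcal A)$. We write $e$ for the all-ones vector, $\mathcal I$ for the diagonal tensor with $(\mathcal Ix^{m-1})_i=x_i^{m-1}$, and $\mathcal A_J$ for the principal sub-tensor indexed by $J\subseteq[n]$.

**Definition 2.1.** A tensor $\mathcal A\in T_{m,n}$ is

1. a **$P$ tensor** if every real $x\ne0$ has an index $i$ with $x_i(\mathcal Ax^{m-1})_i>0$;
2. **positive definite** if $\mathcal Ax^m>0$ for every real $x\neq0$ (symmetry is not assumed);
3. **principally nonsingular** if, for every nonempty $J\subseteq [n]$, the system $\mathcal A_Jy^{m-1}=0$ has no nonzero complex solution.

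Positive definite tensors are $P$ tensors. Testing a coordinate vector and its negative shows that $P$ tensors have even order. Condition 3 says that all determinants $\det\mathcal A_J$, defined as resultants [13, Chap. 3], are nonzero. Every $P$-matrix satisfies it, and all three conditions are open.

**Definition 2.2.** A solution $x$ of TCP$(q,\mathcal A)$ with support $J$ is **regular** if $w_i>0$ for all $i\notin J$ and the Jacobian matrix of $y\mapsto\mathcal A_Jy^{m-1}$ is nonsingular at $x_J$. The second condition is void if $J=\emptyset$.

By the implicit function theorem, a regular solution is isolated and persists as a regular solution under small changes of $(q,\mathcal A)$. We use two known results.

**Lemma 2.1.** *Let $\mathcal A$ be a $P$ tensor and $q\in\mathbb R^n$.*

1. *([4] and [1, Sect. 3]) The set* SOL$(q,\mathcal A)$ *is nonempty and compact.*
2. *([5, Corollary 5.2 and the proof of Theorem 3.1]) The map $\min\{x,\mathcal Ax^{m-1}+q\}$ has Brouwer degree one over the value $0$ on every sufficiently large ball about the origin.*

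A regular solution contributes $\pm1$ to this degree. Hence, for a $P$ tensor, *if all solutions are regular, then their number is odd*.

**Lemma 2.2.** *Let $\mathcal A\in T_{m,n}$.*

1. *The tensor $\mathcal A+\varepsilon\mathcal I$ is principally nonsingular for all but finitely many $\varepsilon$.*
2. *For almost every $q$, all solutions of* TCP$(q,\mathcal A)$ *are regular.*

**Proof.** The resultant is homogeneous in the coefficients and equals $1$ at $\mathcal I_J$. Thus $\det(\mathcal A_J+\varepsilon\mathcal I_J)$ is a monic polynomial in $\varepsilon$, which proves the first assertion.

For the second, let $\Psi_J(x_J,w_{J^c}):=w-\mathcal Ax^{m-1}$, where $x_{J^c}=0$ and $w_J=0$. Suppose that there is a nonregular solution with support $J$. Then $q$ is a critical value of $\Psi_J$, or it lies in the image of a hyperplane $w_i=0$ with $i\notin J$. The critical values have measure zero by Sard's theorem, and these images also have measure zero. □

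If $\mathcal A$ is a $P$ tensor, then so is $\mathcal A+\varepsilon\mathcal I$ for $\varepsilon>0$. Principal nonsingularity therefore holds on an open dense set of $P$ tensors. Our question is the following.

> **Q1.** *For a $P$ tensor $\mathcal A\in T_{m,n}$, how many regular solutions can* TCP$(q,\mathcal A)$ *have?*

## 3 Answer to Q1

We begin with an example showing that a bound on the number of solutions needs some nondegeneracy assumption.

**Example 3.1.** Let $Q:=x_1^2+x_2^2-x_3^2$ and $\mathcal Ax^3:=(x_1Q,\,x_2Q,\,x_3^3)^T$. If $x_3\ne0$, then $x_3(\mathcal Ax^3)_3>0$. If $x_3=0$ and $x\neq 0$, then $Q>0$. Thus $\mathcal A$ is a $P$ tensor. For $q=(0,0,-1)^T$, every $x\ge0$ with $x_3=1$ and $x_1^2+x_2^2=1$ is a solution.

**Theorem 3.1.** *Let $\mathcal A\in T_{m,n}$ be a $P$ tensor.*

1. *If $\mathcal A$ is principally nonsingular, then* $|\mathrm{SOL}(q,\mathcal A)|\le N(m,n)$ *for every $q$.*
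2. *In general, there are at most $N(m,n)$ regular solutions for every $q$. For almost every $q$, the total number of solutions is odd and at most $N(m,n)$.*

**Proof.** Suppose first that $\mathcal A$ is principally nonsingular. Write $w(x):=\mathcal Ax^{m-1}+q$ and
$$Z:=\{x\in\mathbb R^n:\ x_iw_i(x)=0\ \text{ for all } i\}.$$
We count $Z$ in two ways.

**Part 1. Counting by supports.** For $J\subseteq[n]$, let
$$Z_J:=\{x\in \mathbb R^n:\ x_{J^c}=0,\ w_J(x)=0\}.$$
Then $Z_\emptyset=\{0\}$. We claim that $|Z_J|\le(m-1)^{|J|-1}$ for $J\ne\emptyset$.

If $q_J=0$, then $Z_J=\{0\}$. Otherwise, consider the system $\mathcal A_Jy^{m-1}+q_Jt^{m-1}=0$ in complex projective space. It has no solution with $t=0$, so its solution set is finite. By Bézout's theorem, there are at most $(m-1)^{|J|}$ solutions $y$ with $t=1$. These are nonzero, so multiplication by the $(m-1)$th roots of unity splits them into orbits of size $m-1$. Since $m-1$ is odd, an orbit contains at most one real vector. This proves the claim, and
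$$\sum_{J\subseteq[n]}|Z_J|\le1+\sum_{r=1}^n\binom nr(m-1)^{r-1}=1+\frac{m^n-1}{m-1}. \tag{1}$$

**Part 2. Counting by signs.** For $s\in\{1,-1\}^n$, let
$$Z^s:=\{x\in Z:\ s_ix_i\ge0,\ s_iw_i(x)\ge0\ \text{ for all }i\}.$$
Put $D:=\mathrm{diag}(s)$ and define $\mathcal A^s$ by $\mathcal A^sy^{m-1}:=D\,\mathcal A(Dy)^{m-1}$. For $x=Dy$, we have $y_i(\mathcal A^sy^{m-1})_i=x_i(\mathcal Ax^{m-1})_i$, so $\mathcal A^s$ is a $P$ tensor. Moreover, $Z^s=D\,\mathrm{SOL}(Dq,\mathcal A^s)$. By Lemma 2.1, every $Z^s$ is nonempty.

Let $x\in Z$ have exactly $\delta$ indices with $x_i=w_i(x)=0$. Then $x$ belongs to exactly $2^\delta$ of the sets $Z_J$, and to exactly $2^\delta$ of the sets $Z^s$. Since $Z^e=\mathrm{SOL}(q,\mathcal A)$, we obtain
$$|\mathrm{SOL}(q,\mathcal A)|+2^n-1\le\sum_s|Z^s|=\sum_J|Z_J| .$$
Together with (1), this proves the first assertion.

For a general $P$ tensor, any finite family of regular solutions persists when $\mathcal A$ is replaced by $\mathcal A+\varepsilon\mathcal I$ with small $\varepsilon>0$. The second assertion now follows from the first and from Lemmas 2.1 and 2.2. □

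For $m=2$, Theorem 3.1 gives uniqueness for every $P$-matrix and every $q$.

To prove sharpness for $m\ge4$, we pass to a simplex, where nonhomogeneous maps can be used. Put
$$L:=mn,\qquad \Delta:=\{x\in\mathbb R^n:\ x\ge0,\ e^Tx=L\}.$$
A point $x\in\Delta$ with support $J$ is an **equilibrium** of a polynomial map $G:\mathbb R^n\to\mathbb R^n$ if $G_j(x)=\min_iG_i(x)$ for all $j\in J$. Let $k:=\max J$. The equilibrium is **regular** if $G_i(x)>G_k(x)$ for $i\notin J$ and the map
$$R_J:=(G_j-G_k)_{j\in J\setminus\{k\}}$$
has a nonsingular Jacobian matrix at $x$. Here the variables are the $x_j$ with $j\in J\setminus\{k\}$, the coordinates outside $J$ are zero, and $x_k$ is eliminated by $e^Tx=L$.

**Lemma 3.1.** *Let $m$ be even.*

1. *If $\mathcal A$ is positive definite, then positive scaling gives a bijection between the equilibria of $\mathcal Ax^{m-1}$ and* SOL$(-e,\mathcal A)$. *Regular equilibria correspond exactly to regular solutions.*
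2. *Let $G$ be a polynomial map of degree $m-1$ whose leading homogeneous part satisfies $x^TG^\infty(x)>0$ for $x\neq0$. Then there is a positive definite $\mathcal A\in T_{m,n}$ such that $\mathcal Ax^{m-1}$ and $G$ have the same equilibria and the same regular equilibria. If $G$ is a gradient, then $\mathcal A$ can be chosen symmetric.*

**Proof.** (1) At an equilibrium, $\lambda:=\min_i(\mathcal Ax^{m-1})_i$ satisfies $L\lambda=\mathcal Ax^m>0$. Hence $\lambda^{-1/(m-1)}x$ solves TCP$(-e,\mathcal A)$. Conversely, every solution is nonzero and rescales to an equilibrium. The strict inequalities in the two definitions of regularity agree.

Let $M$ be the Jacobian matrix of $\mathcal A_Jy^{m-1}$ at $x_J$. Euler's identity gives $Mx_J=(m-1)\lambda e$. The Jacobian matrix of $R_J$ is singular exactly when some $v\ne0$ satisfies $e^Tv=0$ and $Mv\in\mathbb Re$. Subtracting a suitable multiple of $x_J$ turns such a $v$ into a nonzero vector of $\ker M$. In the same way, a nonzero vector of $\ker M$ yields such a $v$.

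(2) We use Finsler's device of adding a large multiple of a square. Put $t:=e^Tx/L$ and define
$$\mathcal Ax^{m-1}:=t^{m-1}G(x/t)+\kappa t^{m-1}e .$$
This is a homogeneous polynomial map, and $\mathcal Ax^m=t^{m-1}x^TG(x/t)+\kappa Lt^m$. The first term equals $x^TG^\infty(x)$ when $t=0$. On the unit sphere, it is therefore positive in a neighborhood of $\{t=0\}$. Outside this neighborhood, $t^m$ has a positive lower bound. Thus $\mathcal A$ is positive definite for large $\kappa$. On the hyperplane $t=1$, the maps $\mathcal Ax^{m-1}$ and $G$ have the same differences of components, and only these differences enter the definitions.

If $G=\nabla g$, take instead the symmetric tensor with $\mathcal Ax^{m-1}=\nabla f$, where $f:=t^mg(x/t)+\kappa t^m$. The same argument makes $f$ positive definite. On $t=1$, we have $f=g+\kappa$, so $\nabla f-\nabla g$ is parallel to $e$ there. □

The next construction has to couple the variables, because a one-variable problem of odd degree $m-1$ with positive leading coefficient has at most $m-1$ solutions. We couple them through the matrix $ee^T-\frac12I$. This is a familiar source of linear complementarity problems with a solution on every nonempty support; see [12] for solution counts in the linear case.

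**Theorem 3.2.** *For every even $m\ge4$ and every $n\ge1$, there is a positive definite, principally nonsingular $\mathcal A\in T_{m,n}$ such that* TCP$(-e,\mathcal A)$ *has exactly $N(m,n)$ solutions, all regular. The same holds for all data sufficiently close to $(-e,\mathcal A)$.*

**Proof.** Let
$$\psi(u):=-\prod_{a=0}^{m-3}(u-a).$$
This polynomial has even degree $m-2$ and simple roots, including $0$ and $1$. It is negative for $u<0$ and for $u>m-3$. For a parameter $\eta>0$, define
$$z_j:=\eta^j\psi(x_j),\qquad\sigma:=\sum_{i=1}^nz_i,\qquad G_j(x):=(1-x_j)\Big(\sigma-\frac{z_j}2\Big).$$
The map $G$ has degree $m-1$, and for every $j$,
$$x_jG_j^\infty(x)=x_j^2\Big(\sum_i\eta^ix_i^{m-2}-\frac12\eta^jx_j^{m-2}\Big)\ge\frac12\eta^jx_j^m. \tag{2}$$

**Part 1. Construction of $N(m,n)$ points.** Choose an index $k\in[n]$, a partition $[k-1]=S\cup U\cup O$ with $S\ne\emptyset$, and a root $a_j\in\{0,\dots,m-3\}$ for each $j\in S$. The sets $U$ and $O$ may be empty. Set
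$$x_j=1\ \ (j\in U),\qquad x_j=0\ \ (j\in O\text{ or }j>k),\qquad x_k=L-\sum_{j<k}x_j .$$
We determine $x_S$ from the equations
$$h_j:=\psi(x_j)+\frac{\eta^{k-j}\,\psi(x_k)}{|S|-1/2}=0,\qquad j\in S. \tag{3}$$
At $\eta=0$, these have the solution $x_j=a_j$, with nonsingular Jacobian matrix $\mathrm{diag}(\psi'(a_j))$. For small $\eta>0$, they therefore have a nonsingular solution with $|x_j-a_j|<1/2$.

Then $x_k\geq m$, so $\psi(x_k)<0$. By (3), $\psi(x_j)>0$ for $j\in S$, and hence $x_j>0$ and $x_j\ne1$. Thus $x\in\Delta$ has support $S\cup U\cup\{k\}$.

We have $z_j=0$ for $j\notin S\cup\{k\}$. For $j\in S$, equation (3) gives
$$z_j=\zeta:=\frac{-z_k}{|S|-1/2}>0 .$$
Consequently $\sigma=|S|\zeta+z_k=\zeta/2>0$, and
$$G_j(x)=0\ \ (j\in S\cup U),\qquad G_j(x)=\sigma>0\ \ (j\in O),\qquad G_k(x)<0. \tag{4}$$
The last inequality holds because $x_k>1$, $\sigma>0$ and $z_k<0$.

Next we check that $(G_j)_{j\in S\cup U}$ has a nonsingular Jacobian matrix with respect to $x_{S\cup U}$, with $x_k$ eliminated. For $j\in U$, the differential of $G_j$ is $-\sigma\,dx_j$. It therefore suffices to consider the components in $S$ on the slice $x_U=e$. On this slice,
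$$G_j=(1-x_j)\Big(\sum_{i\in S}\eta^ih_i-\frac12\eta^jh_j\Big),\qquad j\in S .$$
The factors $1-x_j$ are nonzero, and the matrix $ee^T-\frac12I$ is nonsingular. The claim follows because $x_S$ is a nonsingular solution of (3).

We add one more point, $x=(1,\dots,1,L-n+1)^T$, which corresponds to $k=n$, $U=[n-1]$ and $S=O=\emptyset$. Here $\sigma=z_n<0$. The components $G_j$ with $j<n$ vanish, and their Jacobian matrix is $-\sigma I$.

Fix one $\eta>0$ that works for all of these finitely many choices. The resulting points are distinct. Indeed, $k$ is the largest index in the support, $O$ and $U$ are the indices below $k$ with coordinates $0$ and $1$, and $a_j$ is the integer nearest to $x_j$. The number of points is
$$1+\sum_{k=1}^n\ \sum_{\emptyset\ne S\subseteq[k-1]}(m-2)^{|S|}2^{k-1-|S|}=1+\sum_{k=1}^n\big(m^{k-1}-2^{k-1}\big)=N(m,n).$$

**Part 2. Turning the points into equilibria.** For $\varepsilon>0$, put $H_j:=\varepsilon^jG_j$. A point of $\Delta$ with support $S\cup U\cup\{k\}$ is an equilibrium of $H$, with strict inequalities off its support, exactly when
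$$\begin{aligned}
G_j-\varepsilon^{k-j}G_k&=0&&(j\in S\cup U),\\
G_j-\varepsilon^{k-j}G_k&>0&&(j\in O),\\
\varepsilon^{j-k}G_j-G_k&>0&&(j>k).
\end{aligned}$$
At $\varepsilon=0$, every point from Part 1 is a nonsingular solution of these equations. It also satisfies the inequalities, by (4); for the additional point there are no inequalities. By the implicit function theorem, $H$ has $N(m,n)$ distinct regular equilibria for small $\varepsilon>0$.

By (2), $x^TH^\infty(x)>0$ for $x\ne0$. Lemma 3.1 now gives a positive definite tensor whose TCP with $q=-e$ has $N(m,n)$ regular solutions. Adding a small positive multiple of $\mathcal I$ preserves these properties and makes the tensor principally nonsingular. By Theorem 3.1, there are then no other solutions. Positive definiteness, principal nonsingularity and the regular solutions all persist under small perturbations, which proves the last assertion. □

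The following result shows that parity is the only restriction besides the upper bound.

**Theorem 3.3.** *Let $m\ge4$ be even and let $r$ be a positive integer. There are a $P$ tensor $\mathcal A\in T_{m,n}$ and a vector $q$ such that* TCP$(q,\mathcal A)$ *has exactly $r$ solutions, all regular, if and only if $r$ is odd and $r\le N(m,n)$. In that case, one can take $q=-e$ and $\mathcal A$ positive definite.*

**Proof.** Necessity follows from Lemma 2.1 and Theorem 3.1.

For sufficiency, let $V$ be the space of homogeneous polynomial maps of degree $m-1$, and let $C\subset V$ be the open convex cone of maps given by positive definite tensors. By Lemma 3.1, it suffices to count equilibria of maps in $C$. The map $F^0:=\mathcal Ix^{m-1}$ has one equilibrium, and the map $F^1$ from Theorem 3.2 has $N(m,n)$. All of these equilibria are regular. We connect $F^0$ to $F^1$ in such a way that the count changes by at most two at a time.

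**Part 1. Local analysis.** Let $x$ be an equilibrium of $F$ with support $J$. Put $k:=\max J$ and $I:=\{i:F_i(x)=F_k(x)\}$. For $J\subseteq B\subseteq I$, let $R_B:=(F_j-F_k)_{j\in B\setminus\{k\}}$, viewed as a function of $x_{B\setminus\{k\}}$ as before. If a map is close to $F$, then each of its equilibria near $x$ has such a support $B$ and is a zero of the perturbed $R_B$.

Call a nonregular equilibrium *simple* if one of the following holds at $x$:

- $|I\setminus J|=1$, and both $R_J'$ and $R_I'$ are nonsingular;
- $I=J$, the matrix $R_J'$ has corank one, and $u^TR_J''(v,v)\ne0$ for nonzero left and right kernel vectors $u$ and $v$.

Maps close to $F$ have at most two equilibria near a simple one. In the first case, each of the two possible supports contributes at most one. In the second case, the implicit function theorem reduces the system to one scalar equation with nonzero second derivative, and Rolle's theorem applies.

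**Part 2. Dimension count.** Restriction to the hyperplane $e^Tx=L$ identifies $V$ with all polynomial maps of degree at most $m-1$ on that hyperplane. Since $m-1\ge3$, we can prescribe arbitrarily the derivatives of order at most two at one point. We can also prescribe the values and first derivatives at two distinct points.

Points with support $J$ form a set of dimension $|J|-1$, and $R_J(x)=0$ imposes $|J|-1$ independent conditions on $F$. Nonregularity imposes at least one further condition on the values and first derivatives. Being neither regular nor simple imposes at least two further conditions, since one of the following must occur:

- two additional components equal $F_k(x)$;
- one additional component equals $F_k(x)$, and one of the two determinants vanishes;
- $R_J'$ has corank at least two;
- $R_J'$ has corank one, and $u^TR_J''(v,v)=0$.

Let $\Sigma_1$ be the set of maps with a nonregular equilibrium. Let $\Sigma_2$ be the set of maps that have two nonregular equilibria, or one that is neither regular nor simple. Projections and closures do not increase semialgebraic dimension [14, Sect. 2.8]. Hence $\dim\overline{\Sigma}_1\le\dim V-1$ and $\dim\overline{\Sigma}_2\le\dim V-2$. In particular, $C\setminus\overline\Sigma_2$ is path connected. It contains $F^0$ and $F^1$, because having only regular equilibria is an open condition.

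**Part 3. Following a path.** Let $F\in C\setminus\overline\Sigma_2$ have $\ell$ regular equilibria. By Part 1 and the compactness of $\Delta$, every map in some neighborhood of $F$ has between $\ell$ and $\ell+2$ equilibria. Cover a path from $F^0$ to $F^1$ by a finite chain of such neighborhoods inside $C$. Choose a map outside $\Sigma_1$ in each consecutive overlap.

The numbers of equilibria of these maps, with $F^0$ and $F^1$ at the two ends, are odd by Lemmas 2.1 and 3.1. Consecutive numbers differ by at most two. Thus every odd number from $1$ to $N(m,n)$ occurs. □

## 4 Symmetric Positive Definite Tensors

For a symmetric tensor, the solutions of TCP$(q,\mathcal A)$ are the Karush–Kuhn–Tucker points of $\frac1m\mathcal Ax^m+q^Tx$ on the nonnegative orthant. The map in Theorem 3.2 is not constructed as a gradient, so we need a second construction.

We start from the separable example of [7, Remark 4.1], whose leading term has the wrong sign for our purpose. We add a penalty that makes the leading form positive definite, and we show that almost all of the solutions survive.

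**Theorem 4.1.** *For every even $m\ge4$, there are constants $c_1,c_2>0$, depending only on $m$, with the following property. For every $n\geq 1$, there is a symmetric positive definite $\mathcal A\in T_{m,n}$ such that* TCP$(-e,\mathcal A)$ *has at least*
$$\big(1-c_1\exp(-c_2n)\big)\,N(m,n)$$
*regular solutions.*

**Proof.** We may assume $n\ge2$. Let $p$ be a polynomial with $p'(u)=-\prod_{a=1}^{m-1}(u-a)$. Define a column vector $\varphi(u)$ and a symmetric matrix $E$ by
$$\varphi(u):=u^2,\quad E:=1\qquad\text{if }m=4,$$
$$\varphi(u):=\begin{pmatrix}u^2\\u^{m-2}\end{pmatrix},\quad E:=\begin{pmatrix}0&1\\1&0\end{pmatrix}\qquad\text{if }m\ge6 .$$
In both cases, $E^{-1}=E$.

**Part 1. A calculation independent of $n$.** Put $\pi_\mu(u):=p'(u)+\mu^T\varphi'(u)$. For $\mu$ in a small open ball $\Omega$ about $0$, this polynomial has simple roots $u_a(\mu)$, $a\in[m-1]$, with $u_a(0)=a$ and $|u_a(\mu)-a|<1/2$. Its degree is $m-1$ and its leading coefficient is $-1$. Hence
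$$\pi_\mu(0)>0,\qquad\pi_\mu(u)<0\ \text{ for }u\ge m. \tag{5}$$
Set $u_0(\mu):=0$ and $b:=\frac1m\sum_{a=0}^{m-1}\varphi(a)$. For $\nu=(\nu_0,\dots,\nu_{m-1})$, define
$$\Phi(\mu,\nu):=\sum_{a=0}^{m-1}\nu_a\,\varphi(u_a(\mu))-b .$$
At $\nu^0:=(1/m,\dots,1/m)$, we have $\Phi(0,\nu^0)=0$, and implicit differentiation gives
$$\partial_\mu\Phi(0,\nu^0)=-\frac1m\sum_{a=1}^{m-1}\frac{\varphi'(a)\varphi'(a)^T}{p''(a)} .$$
By Lagrange interpolation, the sum $-\sum_{a=1}^{m-1}a^i/p''(a)$ equals $0$ for $0\le i<m-2$ and equals $1$ for $i=m-2$. Thus $\partial_\mu\Phi(0,\nu^0)=1$ if $m=4$. If $m\ge6$, its upper left entry is $0$ and both off-diagonal entries are $2(m-2)/m$. It is nonsingular in either case.

Consequently, there is $\rho=\rho(m)>0$ such that, whenever $\|\nu-\nu^0\|_\infty\le\rho$, the equation $\Phi(\mu,\nu)=0$ has a solution $\mu(\nu)\in\Omega$ at which $\partial_\mu\Phi$ is nonsingular.

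**Part 2. The potential.** Let $n_0:=\lceil n/2\rceil$ and $\varepsilon>0$. Put $\omega_j:=1/n_0$ for $j\le n_0$ and $\omega_j:=\varepsilon^{j-n_0}$ for $j>n_0$. Define
$$Q(x):=\sum_{j=1}^n\omega_j\varphi(x_j)-b,\qquad g(x):=\sum_{j=1}^n\omega_jp(x_j)+\frac1{2\varepsilon^n}Q(x)^TEQ(x).$$
The polynomial $g$ has degree $m$. Its leading form is at least
$$\sum_j\Big(\frac{\omega_j^2}{2\varepsilon^n}-\frac{\omega_j}m\Big)x_j^m ,$$
and is therefore positive definite for small $\varepsilon$. Moreover,
$$\partial_jg(x)=\omega_j\pi_\mu(x_j),\qquad\text{where }\mu=\varepsilon^{-n}EQ(x). \tag{6}$$

**Part 3. Regular equilibria.** Choose $k$ with $n_0<k\le n$ and a word $(a_1,\dots,a_{k-1})\in\{0,\dots,m-1\}^{k-1}$. Call the word *balanced* if the vector $\nu$ of relative frequencies of its first $n_0$ letters satisfies $\|\nu-\nu^0\|_\infty\le\rho$.

For a balanced word, let $J:=\{j<k:a_j\ne0\}\cup\{k\}$. Set $x_j=0$ outside $J$ and $x_k=L-\sum_{j<k}x_j$. In the unknowns $(x_{J\setminus\{k\}},\mu)$, consider the system
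$$\pi_\mu(x_j)=\frac{\omega_k}{\omega_j}\pi_\mu(x_k)\quad(j\in J\setminus\{k\}),\qquad Q(x)=\varepsilon^nE\mu. \tag{7}$$
This system is polynomial in $\varepsilon$. At $\varepsilon=0$, it becomes
$$\pi_\mu(x_j)=0\quad(j\in J\setminus\{k\}),\qquad\frac1{n_0}\sum_{j\le n_0}\varphi(x_j)=b .$$
It has the solution $\mu=\mu(\nu)$, $x_j=u_{a_j}(\mu)$. This solution is nonsingular: the block $\mathrm{diag}(\pi_\mu'(x_j))$ is nonsingular, and its Schur complement is $\partial_\mu\Phi(\mu(\nu),\nu)$.

For small $\varepsilon>0$, system (7) therefore has a nonsingular solution with $\mu\in\Omega$ and $|x_j-a_j|<1/2$ for $j<k$. In particular, $x_k\ge m$ and $x$ has support $J$.

Eliminating $\mu$ by the last equation of (7) and using (6), we see that $x$ is a nonsingular zero of $(\partial_jg-\partial_kg)_{j\in J\setminus\{k\}}$. For $j\notin J$, (5) gives
$$\partial_jg(x)=\omega_j\pi_\mu(0)>0>\omega_k\pi_\mu(x_k)=\partial_kg(x).$$
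Thus $x$ is a regular equilibrium of $\nabla g$. It determines $k$ and the word, so different choices give different equilibria. One sufficiently small $\varepsilon$ works for all choices.

By Hoeffding's inequality and a union bound over the $m$ letters, the proportion of unbalanced words of each length is at most $2m\exp(-2\rho^2n_0)$. The total number of words is
$$\sum_{k=n_0+1}^nm^{k-1}=\frac{m^n-m^{n_0}}{m-1}\ge\big(1-m^{-\lfloor n/2\rfloor}\big)N(m,n).$$
Hence $\nabla g$ has at least
$$\big(1-2m\exp(-\rho^2n)-m^{-\lfloor n/2\rfloor}\big)N(m,n)$$
regular equilibria. Lemma 3.1 completes the proof. □

Combining this with Theorem 3.1, we obtain the following.

**Corollary 4.1.** *Fix an even $m\ge4$. The maximum number of regular solutions of* TCP$(q,\mathcal A)$, *over all $q$ and all symmetric positive definite $\mathcal A\in T_{m,n}$, is $(1+o(1))\,m^n/(m-1)$ as $n\to\infty$.*

## 5 Conclusions

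We have shown that the maximum number of regular solutions of a TCP with a $P$ tensor is exactly $(m^n-1)/(m-1)-2^n+2$. The formula gives uniqueness for matrices, and it measures how far the statement proposed by Song and Qi fails at each higher even order. For principally nonsingular $P$ tensors, it replaces the compactness theorem of [1] by a sharp finite bound valid for every $q$.

The uniqueness theorem for strong $P$ tensors in [1] does not extend to positive definite tensors in even a weak quantitative form. For even $m\geq4$, such tensors realize every odd count up to the maximum, and symmetric ones reach the maximum asymptotically.

Two questions remain open here. We do not know whether symmetric tensors attain $N(m,n)$ exactly for all even $m$ and all $n$. We also do not know whether $N(m,n)$ bounds every finite solution set when the $P$ tensor is not principally nonsingular and some solutions are not regular.
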